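\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ts}{\theta^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Coordinate Optimality with Stationarity:\\ Logarithmic Branch-and-Bound Trees for Robust Single-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Coordinate Optimality Reformulation (CORe) of Xu, Fattahi, G\'omez and K\"u\c{c}\"ukyavuz for penalized least trimmed squares and robust logistic regression. CORe imposes optimality on the $n$ coordinates that carry an indicator, but not on the $d$ regression coefficients. We determine the cost of this omission on regular i.i.d.\ data with $d$ fixed. The smallest branch-and-bound tree for CORe has size of order $n^{d/2}$, even if arbitrary valid cuts and arbitrary convex branching are allowed. After linear stationarity constraints on the coefficients are added, branching in index order with probing explores only $O(\log n)$ nodes in expectation. For least trimmed squares the added constraints are just the $d$ normal equations, and the logarithmic bound is tight. The best previous guarantee for these formulations was the worst-case bound $O(n^{d+1})$.

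\smallskip\noindent\textbf{Mathematics Subject Classification:} 90C11, 90C57, 62F35
\end{abstract}

\section{Introduction}

We consider regression problems in which each observation is either fitted or discarded at a fixed price. With the discarding decisions minimized out, such a problem reads
\begin{equation}\label{eq:F}
F^\star=\min_{\theta\in\R^d}F(\theta),\qquad
F(\theta):=\sum_{i=1}^n\min\{\ell(t_i(\theta)),\lambda\}+\frac{\mu}{2}\|\theta\|^2,\qquad t_i(\theta):=b_i+\ip{a_i}{\theta},
\end{equation}
where $\lambda,\mu>0$. Given covariates $\phi_i\in\R^d$ and responses $r_i$, we treat two models:
\begin{itemize}
\item \emph{penalized least trimmed squares} (LTS), where $a_i=-\phi_i$, $b_i=r_i$ and $\ell(t)=t^2/2$;
\item \emph{robust logistic regression}, where $r_i\in\{0,1\}$, $a_i=(2r_i-1)\phi_i$, $b_i=0$ and $\ell(t)=\log(1+e^{-t})$.
\end{itemize}

These are the two robust single-index models worked out by Xu, Fattahi, G\'omez and K\"u\c{c}\"ukyavuz \cite{core}, who take $\mu=2/d$. Their Coordinate Optimality Reformulation (CORe) requires each indicator, and the variable it controls, to be optimal given all other variables. This confines the indicators to the cells of a hyperplane arrangement and yields branch-and-bound trees with $O(n^{d+1})$ nodes.

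One group of coordinates is exempt from this requirement: the coefficients $\theta$, which have no indicator. The authors of \cite{core} mention characterizing or eliminating such variables as an optional enhancement. They decline to eliminate them, because that would destroy the low-dimensional coupling. However, optimality in $\theta$ can be imposed while $\theta$ stays in the model. Doing so may look pointless, since every node relaxation already minimizes over $\theta$. In the big-$M$ formulation of LTS, where $\theta$ appears in no constraint, it changes no node bound.

In this paper we ask what CORe loses by leaving these $d$ coordinates out. On random data, the answer is the difference between $n^{d/2}$ and $\log n$ nodes.

The informal reason is as follows. A node that confines $\theta$ to a region of diameter $h$ leaves about $nh$ observations undecided, so it knows both $F$ and its gradient up to an error of order $nh$. At distance $x$ from the optimum, $F$ has risen by about $nx^2$, while the gradient has size about $nx$. A test on values therefore keeps about $h^{-d/2}$ regions, and a test on gradients keeps a bounded number. The search must continue down to $h\approx1/n$.

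\subsection{Contributions}

Our results hold for fixed $d$ and i.i.d.\ data whose population risk has a unique nondegenerate minimizer (Assumptions~\ref{as:data} and~\ref{as:min}). The regression model need not be correctly specified.
\begin{itemize}
\item We add a \emph{stationarity component} to CORe. For LTS it consists of $d$ linear equations and no new variables. For logistic regression it is a linear system that uses only the monotonicity of $\ell'$.
\item We prove that, without this component, every branch-and-cut tree has $\Omega(n^{d/2})$ leaves (Proposition~\ref{prop:lower}). The bound allows any convex branching and any cuts valid for the feasible set. It also covers the perspective formulation of \cite{meng}. A simple scheme attains it (Proposition~\ref{prop:upper}).
\item We prove that, with this component, the same scheme explores $O(\log n)$ nodes in expectation (Proposition~\ref{prop:upper}). If every variable fixed by probing is charged as a branching, the count is $O(n)$. For LTS, no choice of branching variables improves on $\log n$ (Proposition~\ref{prop:log}).
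\end{itemize}
The results are theoretical, and we report no experiments. The constants depend on $d$ and on the distribution.

\subsection{Related Work}

\paragraph{Exact methods for trimmed regression.}
Enumerating an arrangement solves problems of the form \eqref{eq:F} in polynomial time for fixed $d$ \cite{liu,lauer}, and spatial branch-and-bound has been applied in low dimension \cite{huang}. G\'omez and Neto \cite{gomez} derive perspective formulations for LTS. The closest work besides \cite{core} is that of Meng, G\'omez and Mazumder \cite{meng}, who add threshold constraints to such a formulation and first proved the $O(n^{d+1})$ node bound for LTS. The bounds of \cite{core,meng} hold for every instance and make no use of pruning by bound. We know of no earlier average-case analysis of these formulations.

\paragraph{Optimality conditions in global optimization.}
Imposing first-order conditions within branch-and-bound is a well-established idea in nonconvex continuous optimization \cite{vandenbussche,puranik}. The accumulation of unprunable regions around a minimizer is known there as the \emph{cluster problem} \cite{du,wechsung}, and the count $h^{-d/2}$ above comes from that literature. Those analyses concern boxes and a fixed smooth function. Here the regions are cut out by the data, and the gradient jumps at the very scale where the search ends.

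\paragraph{Random instances and lower bounds.}
Dey, Dubey and Molinaro \cite{ddm1} show that best-bound search solves random binary programs with a fixed number of constraints using polynomially many nodes. Fattahi and G\'omez \cite{fattahi} give convexifications of banded indicator problems that are exact with high probability. Our $n^{d/2}$ lower bound uses a midpoint argument in the style of \cite{kaibel,ddm2}. Our upper bounds borrow the random-sampling viewpoint of Clarkson and Shor \cite{clarkson}, and count near-zeros of a random gradient in the spirit of the Kac--Rice method \cite{azais}.

\subsection{Outline}

Section~\ref{sec:framework} sets up the formulations, the search scheme and the data model. Section~\ref{sec:lower} proves the lower bound for CORe, and Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:conclusion} lists open questions. Two proofs are deferred to the appendices.

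\section{The Stationary CORe Framework}\label{sec:framework}

\subsection{The Disjunctive Component}

We first recall CORe in a notation common to both models. For LTS, let $\tau=\sqrt{2\lambda}$ and define the \emph{regimes} $I^-=(-\infty,-\tau]$, $I^0=[-\tau,\tau]$ and $I^+=[\tau,\infty)$. For logistic regression, let $\tau=-\log(e^\lambda-1)$, $I^-=(-\infty,\tau]$ and $I^0=[\tau,\infty)$. In both cases $I^0=\{\ell\le\lambda\}$ and $0<\ell''\le1$. The finite endpoints of $I^0$ are the \emph{thresholds}. With $\sigma$ ranging over the regimes, CORe is
\begin{equation}\label{eq:core}
\begin{aligned}
\min_{\theta,t,z}\quad& f(\theta,t,z):=\sum_{i=1}^n\Bigl(\ell(t_i^0)+(\lambda-\ell(0))(1-z_i^0)\Bigr)+\frac\mu2\|\theta\|^2\\
\text{s.t.}\quad&\sum_\sigma t_i^\sigma=t_i(\theta),\qquad\sum_\sigma z_i^\sigma=1,&&\text{for all }i,\\
&\max\{\inf I^\sigma,-M_i\}\,z_i^\sigma\le t_i^\sigma\le\min\{\sup I^\sigma,M_i\}\,z_i^\sigma,\qquad z_i^\sigma\in\{0,1\},&&\text{for all }i,\sigma.
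\end{aligned}
\end{equation}
For LTS this is the formulation of \cite[Sections 3.3 and 4.1]{core}, with correction variables $w_i=t_i^-+t_i^+$. For logistic regression it is that of \cite[Section 4.2]{core}.

We assume $M_i\ge|b_i|+\rho_n\|a_i\|$, where $\rho_n\to\infty$ is a deterministic bound on the norm of an optimal $\theta$. For instance, $F(0)\le\lambda n$ gives $\rho_n=\sqrt{2\lambda n/\mu}$. Every $\theta$ with $\|\theta\|\le\rho_n$ then extends to a feasible point, and $f=F(\theta)$ at every feasible point.

A node of a search tree fixes the regimes $\sigma_i$ of some observations and leaves the others \emph{free}. Its \emph{polyhedron} is
\[
P=\{\theta\in\R^d:\ t_i(\theta)\in I^{\sigma_i}\text{ for every fixed }i\}.
\]
We write $L_i=\inf_Pt_i$ and $U_i=\sup_Pt_i$.

\subsection{The Stationarity Component}

The stationarity component is the system
\begin{equation}\label{eq:stat}
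\mu\theta+\sum_{i=1}^n\alpha_ia_i=0,\qquad\text{where}\quad
\begin{cases}
\alpha_i=t_i^0&\text{for LTS},\\
z_i^0\,\ell'(L_i)\le\alpha_i\le z_i^0\,\ell'(U_i)&\text{for logistic regression}.
\end{cases}
\end{equation}
For LTS these are the normal equations $\sum_it_i^0\phi_i=\mu\theta$, which are added once at the root. For logistic regression the $\alpha_i$ are new variables whose bounds are updated at each node, with $\ell'(-\infty)=-1$ and $\ell'(\infty)=0$. We call \eqref{eq:core} together with \eqref{eq:stat} \emph{stationary CORe}.

\begin{proposition}[Stationarity principle]\label{prop:valid}
Let $(\hat\theta,\hat t,\hat z)$ be optimal for \eqref{eq:core}. It satisfies \eqref{eq:stat}, for a suitable $\alpha$, at every node whose fixings agree with $\hat z$. Moreover,
\begin{equation}\label{eq:semi}
F(\theta)\le F^\star+\tfrac12\Bigl(\mu+\sum_i\|a_i\|^2\Bigr)\|\theta-\hat\theta\|^2\qquad\text{for all }\theta\in\R^d.
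\end{equation}
\end{proposition}

\begin{proof}
Let $q(\theta)=\sum_i\bigl(\hat z_i^0\ell(t_i(\theta))+\lambda(1-\hat z_i^0)\bigr)+\frac\mu2\|\theta\|^2$. Then $q\ge F$ and $q(\hat\theta)=F^\star$, so $\nabla q(\hat\theta)=0$. As $\ell'$ is increasing, this gives \eqref{eq:stat} with $\alpha_i=\hat z_i^0\ell'(t_i(\hat\theta))$. Taylor's formula for $q$ and $\ell''\le1$ give \eqref{eq:semi}.
\end{proof}

\subsection{The Branch-and-Bound Scheme}\label{sec:scheme}

Observation $i$ \emph{crosses} a subset of $\R^d$ if $t_i$ equals a threshold somewhere on that set. If a free observation does not cross the polyhedron of a node, only one regime is possible for it. \emph{Probing} fixes all such observations. It leaves $P$ unchanged and needs only $L_i$ and $U_i$, which are values of linear programs in $d$ variables.

We analyze the following \emph{index-order scheme}. Each node is probed when it is created, and its continuous relaxation is solved. At each step, an open node of least relaxation value is selected and processed.
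\begin{enumerate}
\item If it is infeasible, or its value is at least that of the incumbent, it is discarded.
\item Otherwise, if it has no free observation, its solution becomes the incumbent.
\item Otherwise it is \emph{branched} on its free observation of least index, with one child per regime.
\end{enumerate}
By Proposition~\ref{prop:valid}, the scheme solves every instance of \eqref{eq:F}, with or without \eqref{eq:stat}. Randomness enters only in the node count.

\subsection{Random Data}

From now on, $d$, $\lambda$, $\mu$ and the law of the observations are fixed. The letters $c,C$ denote positive constants that depend only on these and on the orders of any moments under discussion. We write $B(v,s)$ for a closed ball, and drop the index $i$ for a generic observation.

\begin{assumption}\label{as:data}
The observations are i.i.d.\ and satisfy the following.
\begin{itemize}
\item For LTS, $\|\phi\|$ has finite moments of all orders. Either $\phi$ has a density, or $\phi=(1,\phi')$ and $\phi'$ has a density. Given $\phi$, the response has a positive continuous density $p(\cdot\mid\phi)$ bounded by a constant $\bar p$.
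\item For logistic regression, $\lambda\ne\log2$, so that $\tau\ne0$. The vector $a$ has a positive continuous density that is $O(\|a\|^{-q})$ for every $q$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:min}
The risk $R(\theta)=\E\min\{\ell(t(\theta)),\lambda\}$ has a minimizer $\ts$ with $\inf_{\|\theta-\ts\|\ge s}R(\theta)>R(\ts)$ for every $s>0$. It is twice continuously differentiable near $\ts$, and $\nabla^2R(\ts)\succ0$. For logistic regression, $\ts\ne0$.
\end{assumption}

\begin{remark}[Examples]
For LTS, let $\phi$ be as above and $r=\ip{\phi}{\ts}+\xi$. Suppose $\xi$ is independent of $\phi$ and has a continuous even density $p$ that strictly decreases on $[0,\infty)$, as for Gaussian or Cauchy noise. Then $R(\theta)=\E\,h(\ip{\phi}{\theta-\ts})$, where $h'(s)=\int_0^\tau x\,(p(s-x)-p(s+x))\,dx$ has the sign of $s$ and $h''(0)=\int_{-\tau}^\tau(p(x)-p(\tau))\,dx>0$. So both assumptions hold.

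For logistic regression, they hold when $a\sim N(\nu,I)$ with $\nu\ne0$ and $\lambda$ is large. Indeed, the untruncated risk is strictly convex with a nonzero nondegenerate minimizer. As $\lambda\to\infty$, $R$ increases to it locally uniformly, and with two derivatives away from the origin. Finally, $\liminf_{\|\theta\|\to\infty}R\ge\lambda\min_{\|e\|=1}\Prob(\ip ae<0)$.
\end{remark}

The next lemma collects what we need from Assumption~\ref{as:data}. It is proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
There are $K\ge1$ and $\delta,\eta\in(0,1)$ such that the following hold for all $v\in B(\ts,\delta)$.
\begin{enumerate}
\item[(a)] For $q\ge0$ and $0<s\le\delta$, we have $\E\bigl[(1+\|a\|)^q\,\one\{\text{the observation crosses }B(v,s)\}\bigr]\le Cs$.
\item[(b)] For every unit vector $e$ and interval $J\subseteq[0,\eta]$,
\[
\Prob\bigl(\|a\|\le K,\ |\ip ae|\ge\eta,\ \sgn\ip ae\cdot(\tau-t(v))\in J\bigr)\ge c|J|.
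\]
\item[(c)] There is a set of observation values, called \emph{deep}, that has positive probability and does not depend on $v$. A deep observation has $\|a\|\le K$ and $t(\theta)\in\operatorname{int}I^0$ on $B(\ts,3\delta)$. The sum of $\ell'(t(v))a$ over $k$ independent observations, each conditioned to be deep, lies in any given ball of radius $s$ with probability at most $C(s/\sqrt k)^d+Ce^{-ck}$.
\item[(d)] For each threshold $\tau'$, the vector $(a,b-\tau')$ lies in any given Lebesgue-null cone of $\R^{d+1}$ with probability zero.
\end{enumerate}
\end{lemma}

Shrinking $\delta$, we also have by Assumption~\ref{as:min} that
\begin{equation}\label{eq:growth}
R(v)-R(\ts)\ge c\|v-\ts\|^2,\qquad c\|v-\ts\|\le\|\nabla R(v)\|\le C\|v-\ts\|\qquad\text{on }B(\ts,\delta).
\end{equation}

We use two standard facts. First, $\min\{\ell,\lambda\}=\int_0^\lambda\one\{\ell>y\}\,dy$, and each set $\{(a,b):\ell(b+\ip a\theta)>y\}$ is a union of at most two half-spaces. The Vapnik--Chervonenkis inequality \cite[Chapter 12]{dgl} thus gives, for each $\epsilon>0$ and with constants depending on $\epsilon$,
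\begin{equation}\label{eq:ulln}
\Prob\Bigl(\sup_{\theta\in\R^d}\Bigl|\frac1n\sum_i\min\{\ell(t_i(\theta)),\lambda\}-R(\theta)\Bigr|>\epsilon\Bigr)\le Ce^{-cn}.
\end{equation}
In particular, $\hat\theta\to\ts$ in probability.

Second, suppose a loss is Lipschitz in $\theta$ with a square-integrable constant and its risk has a nondegenerate minimum at $\ts$. Then a consistent estimator whose empirical risk exceeds that of $\ts$ by at most $O_{\Prob}(1/n)$ is $\sqrt n$-consistent \cite[Corollary 5.53]{vdv}. Our loss is $C\|a\|$-Lipschitz and the ridge term contributes an excess of at most $C/n$, so
\begin{equation}\label{eq:rate}
\|\hat\theta-\ts\|=O_{\Prob}(n^{-1/2}).
\end{equation}

\section{Tree Size without Stationarity}\label{sec:lower}

For $\epsilon\ge0$, an \emph{$\epsilon$-certificate} for \eqref{eq:core} is a finite family of convex sets of points $(\theta,t,z)$ that covers the feasible set and satisfies $f\ge F^\star-\epsilon n$ on each member. The leaf relaxations of a branch-and-cut tree with absolute gap $\epsilon n$ form such a family, provided its cuts remove no feasible point of the node. This includes probing, general split disjunctions and spatial branching. It even includes replacing every node by the convex hull of its feasible points.

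For LTS we also allow the perspective objective of \cite{gomez,meng},
\begin{equation}\label{eq:persp}
f+\sum_i\kappa_i\Bigl(\frac{(t_i^-)^2}{z_i^-}+\frac{(t_i^+)^2}{z_i^+}-w_i^2\Bigr).
\end{equation}
Here $\kappa\ge0$ is any data-dependent vector for which
\[
Q(\theta,w)=\tfrac12\|r-\Phi\theta-w\|^2+\tfrac\mu2\|\theta\|^2-\sum_i\kappa_iw_i^2
\]
is convex, where $\Phi$ has rows $\phi_i$. The objective \eqref{eq:persp} equals $f$ at feasible points.

\begin{proposition}[Lower bound for CORe]\label{prop:lower}
Suppose Assumptions~\ref{as:data} and~\ref{as:min} hold. For every $\beta>0$ there is $c_\beta>0$ with the following property. For all $n$ and $\epsilon\ge0$, with probability at least $1-\beta$, every $\epsilon$-certificate for \eqref{eq:core} has at least
\[
c_\beta\min\{n,1/\epsilon\}^{d/2}
\]
members. For LTS, the same holds with the objective \eqref{eq:persp}.
\end{proposition}

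\begin{proof}
Put $m=\min\{n,1/\epsilon\}$ and $B=B(\ts,m^{-1/2})$. By decreasing $c_\beta$, we may assume that $m$ is large. In particular, $m^{-1/2}\le\min\{\delta,\frac12,|\tau|/(4K)\}$, and every $\theta\in B$ extends to a feasible point $x(\theta)$. By \eqref{eq:semi} and \eqref{eq:rate}, there is $A=A(\beta)$ such that, with probability at least $1-\beta/2$,
\begin{equation}\label{eq:flat}
F\le F^\star+An/m\quad\text{on }B.
\end{equation}

\medskip\noindent\textbf{Step 1: Midpoints have lower objective.}
For $\theta,\theta'\in B$, let $N(\theta,\theta')$ count the observations with $\eta\le\|a_i\|\le K$ for which $\tau$ lies strictly between $t_i(\theta)$ and $t_i(\theta')$. We claim that the objective at the midpoint of $x(\theta)$ and $x(\theta')$ is at most
\begin{equation}\label{eq:mid}
\tfrac12\bigl(F(\theta)+F(\theta')\bigr)-cN(\theta,\theta')+Cn/m.
\end{equation}
For a counted observation, $t_i^0$ is zero at one endpoint and within $2K/\sqrt m\le|\tau|/2$ of $\tau$ at the other. By strict convexity, $\frac12(\ell(u)+\ell(0))-\ell(u/2)\ge c$ whenever $|u-\tau|\le|\tau|/2$. All other terms of $f$ are convex, so \eqref{eq:mid} holds for $f$.

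The objective \eqref{eq:persp} is $Q$ plus a convex function, so it suffices to bound the midpoint gain of $Q$. Write $\|y\|_\kappa^2=2\sum_i\kappa_iy_i^2$ and $u=t^0=r-\Phi\theta-w$. Convexity of $Q$ means that
\[
\Delta:=\|\Delta u\|^2+\mu\|\Delta\theta\|^2-\|\Delta u+\Phi\Delta\theta\|_\kappa^2\ge0\qquad\text{for all }\Delta u,\ \Delta\theta.
\]
Hence $2\kappa_i\le1$ and $\|\Phi y\|_\kappa^2\le\mu\|y\|^2$. Summing the latter over an orthonormal basis gives $2\sum_i\kappa_i\|\phi_i\|^2\le\mu d$, so at most $C$ counted observations have $\kappa_i>1/4$.

Now let $\Delta u,\Delta\theta$ be the differences between the two endpoints. The midpoint gain of $Q$ is $\Delta/8$. The triangle inequality for $\|\cdot\|_\kappa$, with $\|\Delta u\|\le2\tau\sqrt n$ and $\|\Delta\theta\|\le2/\sqrt m$, gives
\[
\Delta\ge\sum_i(1-2\kappa_i)(\Delta u_i)^2-2\sqrt\mu\,\|\Delta\theta\|\,\|\Delta u\|\ge\frac{\tau^2}{8}\bigl(N(\theta,\theta')-C\bigr)-C\sqrt{n/m}.
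\]
As $n/m\ge1$, this proves \eqref{eq:mid}.

Since $\epsilon n\le n/m$, there is therefore a constant $D=D(\beta)$ such that, under \eqref{eq:flat}, no member of a certificate contains both $x(\theta)$ and $x(\theta')$ when $N(\theta,\theta')>Dn/m$.

\medskip\noindent\textbf{Step 2: Many points are pairwise separated.}
Consider the grid $(\ts+\frac hm\mathbb Z^d)\cap B$, which has at least $c(\sqrt m/h)^d$ points. Let $\theta,\theta'$ be grid points with $\theta'-\theta=hk/m\ne0$. Apply Lemma~\ref{lem:basic}(b) with $v=\theta$, $e=k/\|k\|$ and $J=(0,\eta\|\theta'-\theta\|)$. It shows that the binomial variable $N(\theta,\theta')$ has mean at least $ch\|k\|n/m$. If $ch\ge2D$, Chernoff's bound gives
\[
\Prob\bigl(N(\theta,\theta')\le Dn/m\bigr)\le e^{-ch\|k\|/8}.
\]
Fix $h=h(\beta)$ so large that, in addition, these bounds sum to at most $\beta/4$ over $k\in\mathbb Z^d\setminus\{0\}$.

Call a grid point $\theta$ bad if $N(\theta,\theta')\le Dn/m$ for some other grid point $\theta'$. By Markov's inequality, with probability at least $1-\beta/2$, at most half of the grid points are bad. Under \eqref{eq:flat}, the remaining ones require distinct members of the certificate.
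\end{proof}

\begin{remark}[Scope of the bound]
The only property of the feasible set used above is that it contains the points $x(\theta)$. The bound thus also holds for the big-$M$ formulation of LTS and for the formulation of \cite{meng}, which has no bounds $M_i$. A region removed by comparison with the incumbent, as in reduced-cost fixing, counts as a member of the certificate. The bound does not cover relaxations that replace the loss terms by node-dependent convex envelopes. Stationary CORe escapes it because \eqref{eq:stat} removes feasible points.
\end{remark}

\section{Tree Size with Stationarity}\label{sec:upper}

We analyze the index-order scheme with and without \eqref{eq:stat} at the same time. Assumptions~\ref{as:data} and~\ref{as:min} are in force throughout.

\subsection{Nodes and Cells}

A \emph{$j$-cell} is a nonempty polyhedron obtained by fixing the regimes of observations $1,\dots,j$. For a $j$-cell $P$, let $X(P)$ be the set of observations $i>j$ that cross $P$.

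By Lemma~\ref{lem:basic}(d), almost surely any threshold hyperplanes with a common point have linearly independent normals. Every cell then has nonempty interior. Counting the regions of an arrangement of $2k$ hyperplanes shows that
\begin{equation}\label{eq:patterns}
\text{any $k$ observations have at most $(2k+1)^d$ regime patterns with nonempty polyhedron.}
\end{equation}

Let $\Lambda=\tau$ for LTS and $\Lambda=1$ for logistic regression, so that $|\ell'|\le\Lambda$ on $I^0$ and $|\alpha_i|\le\Lambda$ in every relaxation. Define
\[
g_i(\theta)=\one\{t_i(\theta)\in I^0\}\,\ell'(t_i(\theta))\,a_i,\qquad
G(\theta)=\mu\theta+\sum_ig_i(\theta),\qquad
\Gamma=\mu+\sum_i\max\{\|a_i\|,K\}^2.
\]
Thus $G=\nabla F$ off the threshold hyperplanes. By dominated convergence, $\E g_i=\nabla R$ on $B(\ts,\delta)$.

Call a branched node a \emph{$j$-node} if observations $1,\dots,j$ are fixed at it and all its proper ancestors branched on observations among these. Branching indices increase along each path, so a node that branches on observation $j+1$ is a $j$-node.

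\begin{lemma}\label{lem:tests}
The polyhedra of the $j$-nodes are distinct $j$-cells. A $j$-node with cell $P$ has free set $X(P)$ and satisfies
\begin{equation}\label{eq:B}
\inf_PF\le F(\ts)+(\lambda+\ell(0))\,|X(P)|.\tag{B}
\end{equation}
For stationary CORe it also satisfies
\begin{equation}\label{eq:S}
\inf_P\|G\|\le2\Lambda\sum_{i\in X(P)}\|a_i\|+\Gamma\diam P.\tag{S}
\end{equation}
\end{lemma}

\begin{proof}
Fixings made by probing are redundant for the polyhedron, so $P$ is a $j$-cell. An observation $i>j$ is fixed exactly when it does not cross $P$. No $j$-node is a proper ancestor of another, so any two differ in a branching decision of index at most $j$.

Until the incumbent is optimal, some open node has value at most $F^\star$, by Proposition~\ref{prop:valid}. Afterwards, nodes of value at least $F^\star$ are discarded. A branched node therefore has a relaxation solution with $\theta\in P$ and $f\le F^\star\le F(\ts)$. A fixed observation contributes equally to $f$ and to $F(\theta)$. A free one contributes at least $-\ell(0)$ to $f$ and at most $\lambda$ to $F(\theta)$. This proves \eqref{eq:B}.

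For \eqref{eq:S}, take $\theta'$ in the interior of $P$. By \eqref{eq:stat},
\[
G(\theta')=\mu(\theta'-\theta)+\sum_i\bigl(g_i(\theta')-\alpha_ia_i\bigr).
\]
The $i$th term vanishes if $i$ is fixed to a regime other than $I^0$, and has norm at most $2\Lambda\|a_i\|$ if $i$ is free. If $i$ is fixed to $I^0$, both $\alpha_i$ and $\ell'(t_i(\theta'))$ lie in $[\ell'(L_i),\ell'(U_i)]$, so the term has norm at most $\|a_i\|^2\diam P$.
\end{proof}

The next two lemmas show that the cells satisfying \eqref{eq:B} are close to $\ts$, and that cells close to $\ts$ are small.

\begin{lemma}\label{lem:local}
For $1\le j\le n$, with probability at least $1-Ce^{-cj}$, every $j$-cell satisfying \eqref{eq:B} meets $B(\ts,\delta/2)$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. We first show that, with the stated probability, $|X(P)|\le2\epsilon n$ for every $j$-cell $P$, bounded or not.

Let $\mathcal K$ be the family of nonempty intersections of closed convex cones in $\R^{d+1}$ with the unit sphere. It is compact in the Hausdorff metric. An observation has a normal $\nu=(a,b-\tau')$ for each threshold $\tau'$. Say that it \emph{touches} a set $S$ if some $\ip\nu\cdot$ has a zero on $S$, and \emph{splits} $S$ if some $\ip\nu\cdot$ takes both strict signs on $S$. If it touches $S\in\mathcal K$ without splitting it, then $\nu$ or $-\nu$ lies on the boundary of the dual cone of $S$. This has probability zero by Lemma~\ref{lem:basic}(d).

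Hence every $S\in\mathcal K$ is either split with positive probability or touched with probability zero. In the first case, $S$ has a neighborhood in $\mathcal K$ all of whose members are simultaneously split with positive probability. In the second case, $S$ has a neighborhood such that the probability of touching at least one member is at most $\epsilon$. Cover $\mathcal K$ by finitely many of these neighborhoods. With probability at least $1-Ce^{-cj}$, each neighborhood of the first kind is split by one of the first $j$ observations, and each of the second kind is touched by at most $2\epsilon n$ observations.

Associate with a $j$-cell $P$ the member of $\mathcal K$ given by the closed cone over $P\times\{1\}$. None of the first $j$ observations splits it, so it lies in a neighborhood of the second kind. Every observation in $X(P)$ touches it, so $|X(P)|\le2\epsilon n$.

By \eqref{eq:ulln}, outside a further event of probability $Ce^{-cn}$, condition \eqref{eq:B} now gives $\inf_PR\le R(\ts)+C'(\epsilon+1/n)$, with $C'$ independent of $\epsilon$. For $\epsilon$ small and $n$ large, Assumption~\ref{as:min} forces $P$ to meet $B(\ts,\delta/2)$. Bounded $n$ is covered by increasing $C$.
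\end{proof}

\begin{lemma}\label{lem:size}
For $v\in B(\ts,\delta)$, let $T_v$ be the least integer $s\ge1$ such that every $j$-cell meeting $B(v,1/j)$ lies in $B(v,s/j)$, with $T_v=\infty$ if there is none. Then $\Prob(T_v>s)\le Ce^{-cs}$ for integers $0\le s\le j$.
\end{lemma}

\begin{proof}
We may assume $s\ge4K/\eta$. Take a finite $\eta/(2K)$-net of unit vectors. For $e$ in the net, say that an observation \emph{blocks} $e$ if it lies in the event of Lemma~\ref{lem:basic}(b) with $J=(K/j,\eta s/(2j))$. This has probability at least $cs/j$.

For a blocking observation, the affine function $\sgn\ip ae\cdot(t(\cdot)-\tau)$ is negative on $B(v,1/j)$. It is positive at $v+xe'$ whenever $x\ge s/j$ and $\|e'-e\|\le\eta/(2K)$. So $T_v\le s$ if every net vector is blocked by one of the first $j$ observations. This fails with probability at most $C(1-cs/j)^j$.
\end{proof}

\subsection{Counting the Surviving Cells}

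Call a $j$-cell \emph{live} if it satisfies \eqref{eq:B} and, in the case of stationary CORe, also \eqref{eq:S}. Set
\[
S_k(j)=\sum_{\text{live $j$-cells }P}|X(P)|^k.
\]

\begin{proposition}[Live cells]\label{prop:cells}
For each fixed integer $k\ge1$ and all $1\le j\le n$,
\[
\E S_k(j)\le C\,j^{d/2}(n/j)^k\quad\text{for CORe},\qquad
\E S_k(j)\le C\,(n/j)^k\quad\text{for stationary CORe}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:patterns}, $S_k(j)\le(2j+1)^dn^k$. We may therefore assume $j\ge1/\delta$, and ignore events of probability $Cj^de^{-cj}$.

\medskip\noindent\textbf{Step 1: Reduction to a grid.}
Let $\mathcal V=(\ts+(j\sqrt d)^{-1}\mathbb Z^d)\cap B(\ts,\delta)$. The balls $B(v,1/j)$ with $v\in\mathcal V$ cover $B(\ts,\delta/2)$. By Lemmas~\ref{lem:local} and~\ref{lem:size}, outside an ignorable event, every live cell meets one of these balls and $T_v\le\delta j$ for all $v\in\mathcal V$.

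Fix $v\in\mathcal V$ and an integer $1\le s\le\delta j$, and put $B=B(v,s/j)$. Let $N$ be the number of observations among the first $j$ that cross $B$. With $C_1$ a large constant, define
\[
W=\sum_{i\le n:\ i\text{ crosses }B}(1+\|a_i\|),\qquad Y=C_1\Bigl(W+\frac{\Gamma s}{j}\Bigr),\qquad Z=\one\{T_v=s\}\,(2N+1)^d\,W^k.
\]
If $T_v=s$, the cells meeting $B(v,1/j)$ lie in $B$, and by \eqref{eq:patterns} they contribute at most $Z$ to $S_k(j)$.

The function $F$ is $C\Gamma$-Lipschitz on $B$, and $\|G(\theta)-G(v)\|\le\Gamma s/j+2\Lambda W$ for $\theta\in B$. Thus, for a cell inside $B$, condition \eqref{eq:B} implies the event $\mathcal E_1$ below, and \eqref{eq:S} implies $\mathcal E_2$:
\[
\mathcal E_1=\{F(v)-F(\ts)\le Y\},\qquad\mathcal E_2=\{\|G(v)\|\le Y\}.
\]
It remains to bound $\sum_{v,s}\E[Z\one_{\mathcal E_1}]$ and $\sum_{v,s}\E[Z\one_{\mathcal E_2}]$.

By Lemma~\ref{lem:basic}(a), every moment of a summand of $W$ or $N$ is at most $Cs/j$. Expanding powers and using $s\ge1$ gives $\|W\|_{L^q}\le Csn/j$ and $\|N\|_{L^q}\le Cs$ for each fixed $q$. Also $\|\Gamma\|_{L^q}\le Cn$. With Lemma~\ref{lem:size} and H\"older's inequality, we obtain
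\begin{equation}\label{eq:moments}
\|Y\|_{L^q}\le Csn/j,\qquad\|Z\|_{L^2}\le Ce^{-cs}(n/j)^k.
\end{equation}
Below we also use the Marcinkiewicz--Zygmund inequality: for $q\ge2$, a sum of at most $n$ centered i.i.d.\ terms has $L^q$ norm at most $C\sqrt n$ times that of one term.

\medskip\noindent\textbf{Step 2: The value test.}
Put $x=\sqrt n\,\|v-\ts\|$. The truncated loss is $\Lambda\|a\|$-Lipschitz in $\theta$, so \eqref{eq:growth} gives
\[
F(v)-F(\ts)\ge cx^2-C-x\zeta,\qquad\text{where }\|\zeta\|_{L^q}\le C.
\]
On $\mathcal E_1$ we get $x^2\le C(Y+1+\zeta^2)$. That is, $j\|v-\ts\|^2\le V$ for a variable $V\ge0$ with $\|V\|_{L^q}\le Cs$. Hence $\one_{\mathcal E_1}\le(1+V)^d(1+j\|v-\ts\|^2)^{-d}$, and
\[
\sum_{v,s}\E[Z\one_{\mathcal E_1}]\le C(n/j)^k\sum_{s\ge1}s^de^{-cs}\sum_{v\in\mathcal V}(1+j\|v-\ts\|^2)^{-d}\le C(n/j)^kj^{d/2}.
\]

\medskip\noindent\textbf{Step 3: The gradient test.}
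The event $\mathcal E_2$ can be unlikely for two reasons. The mean of $G(v)$ may be large, and $G(v)$ fluctuates on the scale $\sqrt n$, which may exceed $Y$. To use both, split the indices into two fixed halves. For $h=1,2$, let $\xi_h$ be the sum of $g_i(v)-\nabla R(v)$ over half $h$, so that
\[
G(v)=\mu v+n\nabla R(v)+\xi_1+\xi_2.
\]
By \eqref{eq:growth}, on $\mathcal E_2$ there is an $h$ with
\[
cn\|v-\ts\|\le V_h:=Y+\mu\|v\|+2\|\xi_h\|.
\]
Put $\omega=\sqrt n+n/j$. Then $\|V_h\|_{L^q}\le Cs\omega$, and
\begin{equation}\label{eq:halves}
\one_{\mathcal E_2}\le\sum_{h=1}^2\Bigl(\frac{1+V_h/\omega}{1+cn\|v-\ts\|/\omega}\Bigr)^{d+1}\one_{\mathcal E_2}.
\end{equation}

Let $\mathcal F_h$ be the $\sigma$-field that records which observations are deep, together with the values of all observations except the deep ones outside half $h$. Deep observations do not cross $B(\ts,3\delta)$, and each contributes exactly $K^2$ to $\Gamma$. Since cells are convex and $B\subseteq B(\ts,2\delta)$, the event $\{T_v=s\}$ depends only on the traces of the cells on $B(\ts,3\delta)$. Therefore $Y$, $Z$ and $V_h$ are $\mathcal F_h$-measurable.

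Given $\mathcal F_h$, the vector $G(v)$ is a constant plus a sum of the kind in Lemma~\ref{lem:basic}(c). The sum has at least $cn$ terms, except on an $\mathcal F_h$-measurable event of probability $Ce^{-cn}$. Off that event,
\[
\Prob(\mathcal E_2\mid\mathcal F_h)\le C\min\{1,Y/\sqrt n\}^d+Ce^{-cn}\le C\Bigl(\frac{Y+n/j}{\omega}\Bigr)^d+Ce^{-cn}.
\]
The second inequality follows by considering the cases $n/j\ge\sqrt n$ and $n/j<\sqrt n$.

Multiply \eqref{eq:halves} by $Z$, condition the $h$th term on $\mathcal F_h$, and apply H\"older's inequality with \eqref{eq:moments}. This gives
\[
\E[Z\one_{\mathcal E_2}]\le C(n/j)^ks^{2d+1}e^{-cs}\Bigl[\Bigl(\frac n{j\omega}\Bigr)^d\Bigl(1+\frac{n\|v-\ts\|}{\omega}\Bigr)^{-d-1}+e^{-cn}\Bigr].
\]
The grid spacing is at most $1/j\le\omega/n$, so
\[
\sum_{v\in\mathcal V}\bigl(1+n\|v-\ts\|/\omega\bigr)^{-d-1}\le C(j\omega/n)^d.
\]
Also $|\mathcal V|e^{-cn}\le C$. Summing over $v$ and $s$ yields $C(n/j)^k$.
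\end{proof}

\subsection{Logarithmic Complexity for Fixed Dimension}

We can now prove our main result.

\begin{proposition}[Expected tree size]\label{prop:upper}
Suppose Assumptions~\ref{as:data} and~\ref{as:min} hold.
\begin{enumerate}
\item[(i)] On stationary CORe, the index-order scheme explores $O(\log n)$ nodes in expectation. The expected total number of fixings made by probing is $O(n)$.
\item[(ii)] On CORe, it explores $\Theta(n^{d/2})$ nodes in expectation.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $n\ge2$. For $k=1,2$, let $\Sigma_k$ be the sum over branched nodes of the $(k-1)$th power of the number of free observations. The tree has at most $1+3\Sigma_1$ nodes. Nothing is fixed at the root, so probing makes at most $3\Sigma_2$ fixings. Put $j_0=\lfloor n/2\rfloor$.

Consider first $j<j_0$. By Lemma~\ref{lem:tests}, the nodes that branch on observation $j+1$ contribute at most
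\[
\sum_{\text{live $j$-cells }P}\one\{j+1\in X(P)\}\,|X(P)|^{k-1}
\]
to $\Sigma_k$. The set of live $j$-cells is invariant under permutations of observations $j+1,\dots,n$. So this sum has expectation $\E S_k(j)/(n-j)\le2\,\E S_k(j)/n$.

Next, a node that branches on an index above $j_0$ lies in the subtree of a $j_0$-node, namely the first node on its path to do so. If that $j_0$-node has cell $P$, its subtree branches only on observations in $X(P)$. By \eqref{eq:patterns}, it branches on each of them at most $(2|X(P)|+1)^d$ times. The subtree thus contributes at most $3^d|X(P)|^{k+d}$. Altogether,
\[
\E\Sigma_k\le\frac2n\sum_{j=0}^{j_0-1}\E S_k(j)+3^d\,\E S_{k+d}(j_0),\qquad\text{where }S_k(0)\le n^k.
\]

Now apply Proposition~\ref{prop:cells}. For stationary CORe,
\[
\E\Sigma_1\le C\sum_{j=1}^n\frac1j=O(\log n),\qquad\E\Sigma_2\le C\sum_{j=1}^n\frac n{j^2}=O(n).
\]
For CORe, $\E\Sigma_1\le C\sum_{j\le n}j^{d/2-1}+Cn^{d/2}=O(n^{d/2})$. The matching lower bound is Proposition~\ref{prop:lower} with $\epsilon=0$ and $\beta=1/2$.
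\end{proof}

A fixing made by probing can be replaced by a branching with at most one feasible child. Part (i) therefore also gives a tree of expected size $O(n)$ without probing, which is the quantity to compare with the worst-case bound $O(n^{d+1})$ of \cite{core,meng}.

For LTS, the logarithm cannot be removed by a better choice of branching variables.

\begin{proposition}[Tightness]\label{prop:log}
Consider stationary CORe for LTS under Assumptions~\ref{as:data} and~\ref{as:min}. With probability tending to one, every tree that proves optimality using branching on regimes, the probing of Section~\ref{sec:scheme} and the continuous relaxation has at least $c\log n$ leaves.
\end{proposition}

We prove this in Appendix~\ref{app:log}.

\begin{remark}[Role of the root gap]
The improvement is invisible at the root. For LTS with $M_i\ge\tau$, take $\theta=0$ and $t^0=0$. In the regime $\sigma$ given by the sign of $r_i$, set $t_i^\sigma=r_i$ and $z_i^\sigma=|r_i|/M_i$, and give the remaining weight to $z_i^0$. This point satisfies \eqref{eq:stat} and has objective $o_{\Prob}(n)$, whereas $F^\star/n\to R(\ts)>0$. The root gap thus tends to $100\%$ for both formulations.
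\end{remark}

\section{Conclusion}\label{sec:conclusion}

We extended coordinate optimality to the variables that carry no indicator, and measured the effect on two robust single-index models with random data. Without this extension, order $n^{d/2}$ nodes are necessary and sufficient, and neither valid cuts nor general branching changes the exponent. With it, $O(\log n)$ nodes suffice in expectation.

Our analysis leaves three questions open. The first is how the tree grows when $d$ increases with $n$. The second concerns penalties $\lambda$ that vanish with $n$, as in the logistic experiments of \cite{core}. The third is how much of the gain a general-purpose solver realizes at practical sizes. For LTS, this can be tested by adding $d$ rows to an existing model.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

We use the following bound of Bobkov and Chistyakov \cite{bobkov}. If $k$ independent random vectors in $\R^d$ have densities bounded by $M$, their sum has a density bounded by $C_dMk^{-d/2}$.

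\begin{proof}
For (d), the vector $(a,b-\tau')$ either has a density on $\R^{d+1}$, or has one coordinate equal to a nonzero constant and a density in the others. A null cone meets an affine hyperplane that avoids the origin in a set of $d$-dimensional measure zero. This proves (d) for both models.

\medskip\noindent\textbf{Least trimmed squares.}
Given $a$, the variable $t(v)$ has density at most $\bar p$. The observation crosses $B(v,s)$ exactly when $t(v)$ is within $s\|a\|$ of $\pm\tau$. This has conditional probability at most $4\bar ps\|a\|$, which proves (a).

For every unit vector $e$ we have $\Prob(\ip ae=0)=0$. By compactness of the sphere, $\sup_e\Prob(|\ip ae|<\eta)\to0$ as $\eta\to0$. Let $\mathcal A$ be the set of $a=-\phi$ such that $\|a\|\le K$ and $p(r\mid\phi)\ge\eta$ whenever $|r|\le K(\|\ts\|+1)+\tau+1$. Choosing $K$ large and then $\eta$ small, we get
\begin{equation}\label{eq:good}
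\Prob(a\in\mathcal A,\ |\ip ae|\ge\eta)\ge\tfrac12\qquad\text{for every unit vector }e.
\end{equation}
Given $a\in\mathcal A$, and for $v\in B(\ts,1)$, the density of $t(v)$ is at least $\eta$ on $[-\tau-1,\tau+1]$. This proves (b).

For (c), take $\delta<\tau/(6K)$, and call an observation deep if $a\in\mathcal A$ and $|t(\ts)|\le\tau/2$. Given $a$ and that the observation is deep, $\ell'(t(v))=t(v)$ has density at most $\bar p/(\eta\tau)$. Group the $k$ observations into blocks of $d$. The vectors $a$ in a block are almost surely linearly independent. Hence, with probability at least $1-Ce^{-ck}$, at least $ck$ blocks have determinant at least $c$ in absolute value. Given all the vectors $a$, the sums over these blocks are independent and have densities bounded by $C$. The quoted bound then gives (c).

\medskip\noindent\textbf{Logistic regression.}
Here $t(v)=\ip av$. Take $\delta\le\|\ts\|/4$, so that $\|v\|\ge3\delta$. Write $a=xv/\|v\|+a'$ with $a'\perp v$. Crossing $B(v,s)$ means $\bigl|x\|v\|-\tau\bigr|\le s\|a\|$. As $s\le\|v\|/3$, this implies $|x|\le C(1+\|a'\|)$, and so confines $x$ to an interval of length $Cs(1+\|a'\|)$. Integrating over $a'$ and using the decay of the density proves (a).

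Since $\tau\ne0$, the hyperplane $\{a:\ip a\ts=\tau\}$ contains a basis $a^1,\dots,a^d$ of $\R^d$. There is $\varrho>0$ such that each unit vector $e$ has $|\ip{a^l}e|\ge2\varrho$ for some $l$. On $B(a^l,\varrho)$, the function $\ip\cdot e$ has constant sign and absolute value at least $\varrho$, and the density of $a$ is bounded below. Take $\eta\le\varrho$ and $\delta$ so small that every hyperplane $\{a:\ip av=\tau+y\}$ with $|y|\le\eta$ passes within $\varrho/2$ of each $a^l$. For $K$ large, Fubini's theorem gives (b).

For (c), let the deep set be a small closed ball of vectors $a$ around a large multiple of $\ts$, chosen so that $\ip a\theta>\max\{2,\tau\}$ for all $\theta\in B(\ts,3\delta)$. Increase $K$ so that this ball lies in $B(0,K)$. For $t\ge2$,
\[
(t\ell'(t))'=\frac{(t-1)e^t-1}{(1+e^t)^2}>0.
\]
The map $a\mapsto\ell'(t)a$, where $t=\ip av$, is therefore injective on the deep set: the inner product of the image with $v$ determines $t$, and hence $a$. Its Jacobian determinant is $\ell'(t)^{d-1}(t\ell'(t))'$, which is bounded away from zero uniformly in $v$. So each summand in (c) has a density bounded by $C$, and the quoted bound applies.
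\end{proof}

\section{Proof of Proposition~\ref{prop:log}}\label{app:log}

\begin{proof}
Fix a unit vector $e$ and a large constant $A\ge\max\{2,1/\delta\}$. The constants $c,C$ below do not depend on $A$. Put $\theta_l=\ts+A^{-l}e$ for the integers $l\ge1$ with $A^{-l}\ge n^{-1/4}$. There are $\Theta(\log n)$ such points.

The leaf polyhedra are convex and cover $\R^d$, and no leaf has relaxation value below $F^\star$. It therefore suffices to show that a node whose polyhedron contains $\theta_{l-1}$ and $\theta_l$ has value below $F^\star$.

\medskip\noindent\textbf{Step 1: A likely event.}
For $l\ge2$, let $s_l=\|\theta_{l-1}-\theta_l\|=(A-1)A^{-l}$. With $\mathcal A$ as in Appendix~\ref{app:basic}, define
\[
X_l=\bigl\{i:\ a_i\in\mathcal A,\ |\ip{a_i}e|\ge\eta,\ -\sgn\ip{a_i}e\cdot t_i(\theta_l)\in(\tau,\tau+\eta s_l)\bigr\},\qquad H_l=\sum_{i\in X_l}a_ia_i^\top.
\]
Given an $a_i$ satisfying the first two conditions, the third has probability between $\eta^2s_l$ and $\bar ps_l$. Using \eqref{eq:good} and the fact that $a$ gives no mass to proper subspaces, we get $\E H_l\succeq cns_lI$. The entries of $H_l$ have variance at most $Cns_l$. By \eqref{eq:growth}, the mean of $G(\theta_l)$ has norm at most $CnA^{-l}$, and its entries have variance at most $Cn$.

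Chebyshev's inequality gives the first two of the bounds
\[
H_l\succeq cns_lI,\qquad\|G(\theta_l)\|\le CnA^{-l},\qquad F(\theta_l)\le F^\star+CnA^{-2l},
\]
with failure probability $O(n^{-1/2})$ for each $l$. By \eqref{eq:semi}, \eqref{eq:rate} and the law of large numbers, the third holds for all $l$ with probability tending to one. We may thus assume all three for every $l$. Taking traces also gives $|X_l|\ge cns_l$.

\medskip\noindent\textbf{Step 2: A fractional solution.}
Suppose the polyhedron of a node contains $\theta_{l-1}$ and $\theta_l$. Each $i\in X_l$ is discarded at $\theta_l$ and has a threshold strictly between $t_i(\theta_l)$ and $t_i(\theta_{l-1})$, so it is free.

Start from the feasible point of \eqref{eq:core} with $\theta=\theta_l$. It is almost surely unique, and so agrees with the fixings of the node. For each $i\in X_l$, with $\sigma$ its regime at $\theta_l$, reset
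\[
z_i^0=\tfrac34,\qquad z_i^\sigma=\tfrac14,\qquad t_i^0=-\ip{a_i}{H_l^{-1}G(\theta_l)},\qquad t_i^\sigma=t_i(\theta_l)-t_i^0.
\]
Then $\sum_{i\in X_l}t_i^0a_i=-G(\theta_l)$, so \eqref{eq:stat} holds. For $A$ large, $|t_i^0|\le C/(A-1)\le\tau/2$. Hence $t_i^\sigma$ has the correct sign and $\tau/2\le|t_i^\sigma|\le2\tau+1$. Since $M_i\ge\eta\rho_n\to\infty$, the point is feasible for the node relaxation when $n$ is large.

The cost of each $i\in X_l$ has dropped from $\lambda$ to at most $\tau^2/8+\lambda/4=\lambda/2$. The objective is therefore at most
\[
F^\star+CnA^{-2l}-c(A-1)nA^{-l},
\]
which is below $F^\star$ for $A$ large.
\end{proof}

\end{document}
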